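# THE HARDEST CURVED FAMILIES FOR THE INFORMATION INEQUALITY (WITH AN APPLICATION TO NONPARAMETRIC REGRESSION)

Claude

*Autonomous unpublished manuscript*

The information inequality gives a lower bound on the minimax risk along any curve in the parameter space. This paper studies the supremum over all curves when a linear functional is estimated, under quadratic loss, over a convex balanced set in Gaussian white noise. The supremum is at least an explicit variational functional of the modulus of continuity, and equals it for classes defined by a pointwise envelope. It follows that curved families asymptotically beat the hardest linear family whenever the modulus is Hölderian with exponent $4/5\le q<1$, as Brown and Low expected. This can fail for $q=2/3$. In their regression example the best constant obtainable from any curve lies between 0.373 and 0.379.

*Key words and phrases.* Information inequality, minimax risk, hardest subfamily, modulus of continuity, nonparametric regression.

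## 0. Introduction.

Brown and Low (1991) compare two ways of bounding a minimax risk by one-dimensional subproblems. One computes the exact minimax risk of the hardest line segment, as in Donoho and Liu (1991). The other applies the information inequality, which is less precise on a segment but is available on any curve. In a regression problem with Hölderian exponent $q=4/5$ the first gave the constant 0.352. The second, with a curve chosen by hand, gave 0.361. They expected curves to be superior in general for $q$ above roughly $4/5$.

The hardest segment is found from the modulus of continuity. We ask for the corresponding theory of curves. What is the supremum of the bound over all curves, and how much of it does the modulus determine?

The problems considered are Gaussian, with a linear functional and a convex balanced parameter set. Section 1 shows that curves already give everything that the multiparameter information inequality can give. Section 2 constructs curves whose bound depends only on the modulus. Section 3 proves that no curve does better in an envelope class, a type which covers both multidimensional examples of Brown and Low. Section 4 proves their conjecture for all convex balanced problems with $4/5\le q<1$, and Section 5 returns to regression.

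For comparison, the general result of Donoho and Liu (1991) and Donoho (1994) puts the linear minimax risk within a factor 1.25 of the minimax risk. At $q=4/5$ segments give about 1.24; see also Fan (1993). Young (2026) optimizes a weighted van Trees inequality along a segment and obtains 1.37 at this exponent. The curves below give the asymptotic factor 1.17 for every convex balanced problem with $q=4/5$. For a fixed prior, optimal multiparameter information bounds are studied by Ben-Haim and Eldar (2009) and by Tsang (2020), who describes them through least favorable flows.

## 1. Curved families.

Let $\mathcal H$ be a real Hilbert space and let $\Theta\subset\mathbb R\times\mathcal H$ be convex and balanced ($\Theta=-\Theta$). For $(\theta,f)\in\Theta$, observe $f$ in standard Gaussian white noise. The problem is to estimate $\theta$ under squared error loss. Call the minimax value $M$. Assume that the modulus

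$$\omega(L)=\sup\{\theta:(\theta,f)\in\Theta,\ \|f\|\le L\}$$

is finite. Let $M(L)$ be the minimax value for a $N(\theta,1)$ observation with $|\theta|\le L$. The minimax risk of the hardest segment and the minimax risk among affine estimators are, respectively,

$$M_S=\sup_{L>0}\frac{\omega^2(L)M(L)}{L^2},\qquad M_A=\sup_{L>0}\frac{\omega^2(L)}{1+L^2}.\tag{1.1}$$

[See Donoho and Liu (1991) and Donoho (1994).] Thus $M_S\le M\le M_A$.

*The information-inequality method.* A *curve* is a Lipschitz map $\gamma(x)=(\theta(x),f(x))$ of a compact interval into $\Theta$. We do not require $\theta(x)$ to be monotone. The information is $I(x)=\|f'(x)\|^2$. If an estimator has risk at most $\mu$, its expectation $m(x)$ is Lipschitz and satisfies

$$(m-\theta)^2\le\mu,\qquad (m')^2+I\,(m-\theta)^2\le\mu I\quad\text{a.e.}\tag{1.2}$$

Call any Lipschitz function satisfying (1.2) a *solution* along $\gamma$. The solutions form a convex set which is closed under the pointwise minimum of two functions. By the theorems of Arzelà–Ascoli and Mazur, this set is compact under uniform convergence.

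The bound of Brown and Low is the least $\mu$ for which a solution exists. Denote it by $M_0(\gamma)$. The object of this paper is

$$M_C=\sup_\gamma M_0(\gamma)\le M.$$

**Lemma 1.** *$M_0(\gamma)\le\mu$ if and only if*

$$\Big|\int\alpha\theta'\Big|\le\sqrt\mu\int\big((\alpha')^2+\alpha^2I\big)^{1/2}\tag{1.3}$$

*for every continuous, piecewise linear $\alpha\ge0$ which vanishes at the ends of the interval.*

As a risk bound, (1.3) is a weighted van Trees inequality [Gill and Levit (1995)]. This form of it is in Theorem 2 of Young (2026).

*Proof.* If $m$ is a solution, then

$$\int\alpha\theta'=\int\alpha m'+\int\alpha'(m-\theta),\tag{1.4}$$

and Cauchy–Schwarz gives (1.3).

Conversely, (1.3) extends to $\alpha$ of either sign on splitting it into positive and negative parts. The functional $(\alpha',\alpha\sqrt I)\mapsto\int\alpha\theta'$ then has norm at most $\sqrt\mu$ on a subspace of $L^1(dx;\mathbb R^2)$. By Hahn–Banach there are functions $\beta,s$ with $\beta^2+s^2\le\mu$ and $\int\alpha\theta'=\int(\alpha'\beta+\alpha s\sqrt I)$ for all such $\alpha$. So $m=\theta+\beta$ has weak derivative $s\sqrt I$, and its continuous version is a solution. ∎

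*Families of higher dimension.* The next result shows that they add nothing to this method.

**Theorem 1.** *If $M_C\le\mu<\infty$, there is a single function $m$ on $\Theta$ such that $m\circ\gamma$ solves (1.2) along every curve $\gamma$.*

*Proof.* Let $E(\gamma)$ be the compact interval of initial values of solutions along $\gamma$. If $\gamma_1$ and $\gamma_2$ both start at $p$, then $\gamma_1$ reversed and followed by $\gamma_2$ is a curve. Hence $E(\gamma_1)$ meets $E(\gamma_2)$. By Helly's theorem the intersection $E(p)$ of all these intervals is nonempty. Put $m(p)=\min E(p)$.

Let $\gamma$ run from $p$ to $p'$. The terminal values of the solutions which start at $m(p)$ form a compact interval. This interval meets $E(\gamma')$ for each $\gamma'$ starting at $p'$, as is seen by following $\gamma$ with $\gamma'$. By Helly's theorem it meets $E(p')$.

Thus one solution starts at $m(p)$ and ends at or above $m(p')$. By symmetry, another starts at or above $m(p)$ and ends at $m(p')$. Their minimum runs from $m(p)$ to $m(p')$. Joining such solutions over subarcs gives a solution which agrees with $m\circ\gamma$ on any prescribed finite set. By compactness, $m\circ\gamma$ is a solution. ∎

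Suppose, in particular, that $f$ ranges over a convex set with interior in $\mathbb R^k$ and that $\theta$ is linear in $f$. Restriction to segments shows that $m$ is Lipschitz and that

$$\|\nabla m\|^2+(m-\theta)^2\le\mu\quad\text{a.e.}\tag{1.5}$$

This is the multiparameter information inequality. It therefore cannot exclude any $\mu\ge M_C$.

*The two-dimensional example.* Brown and Low estimate $\theta_1$ on the strip $|\theta_1-\theta_2|\le1$ and obtain 0.599 from three connected segments. Separation of variables shows that $(1+\beta')^2+\beta^2=k$ has an odd solution on

$$|v|\le\frac{\pi/2+\arcsin\sqrt k}{\sqrt{1-k}}-\frac\pi2 .$$

For $k=0.202$ the right side exceeds $1/\sqrt2$. The smooth function $m=\theta_1+2^{-1/2}\beta\big((\theta_1-\theta_2)/\sqrt2\big)$ then satisfies (1.5) with $\mu=(1+k)/2$. So $M_C\le0.601$, and their curve is very nearly the hardest.

## 2. A bound from the modulus of continuity.

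For $b\ge0$ let

$$\Phi(b)=\sup_\Theta\,(2b\theta-\|f\|^2)=\sup_{L\ge0}\,(2b\,\omega(L)-L^2).$$

Since $\omega$ is concave, $\Phi$ is finite. It is also convex and nonnegative, with $\Phi(0)=0$. Hence $\Phi(b)=2\int_0^bw$ for a nondecreasing function $w\ge0$ determined by $\omega$.

For a positive function $h$ on $(0,1)$, with $h$ and $1/h$ integrable, put

$$b_h(z)=\int_z^1\frac{s-z}{s^2}\,h(s)\,ds.\tag{2.1}$$

Thus $z^2b_h''=h$, $b_h(1)=b_h'(1)=0$ and $2\int_0^1 b_h=\int_0^1 h$. Define

$$M_\omega=\sup_h\ \frac{2\int_0^1w(b_h)-\int_0^11/h}{\int_0^1h}.\tag{2.2}$$

By truncation and Fatou's lemma, the supremum is unchanged if $h$ and $1/h$ are required to be bounded.

**Theorem 2.** *For every convex balanced $\Theta$ with finite modulus, $M_C\ge M_\omega$.*

The modulus describes distances from the origin, whereas the information is a squared velocity. The proof converts one into the other. It uses the classical fact that the identity minus Hardy's averaging operator is unitary on $L^2(0,\infty)$ [Brown, Halmos and Shields (1965)], in the form (2.6) below.

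*Proof.* Fix $h$ with $h$ and $1/h$ bounded. The map $z\mapsto-b_h'(z)=\int_z^1h(s)s^{-2}\,ds$ takes $(0,1]$ onto $[0,\infty)$. Let $\alpha(\tau)$ be its inverse, and let $\xi(\tau)=b_h(\alpha(\tau))$. Then $\alpha$ decreases from 1 to 0, and

$$\alpha'=-\alpha^2/h(\alpha),\qquad \xi'=-\tau\alpha',\qquad\xi(0)=0.$$

A change of variable gives

$$\int_0^\infty\alpha^2=\int_0^1h,\qquad\int_0^\infty(\alpha'/\alpha)^2=\int_0^11/h.\tag{2.3}$$

By Tonelli's theorem,

$$\int_0^\infty\frac{\Phi(\xi)}{\tau^2}\,d\tau=2\int_0^\infty\frac{w(\xi)\,\xi'}{\tau}\,d\tau=2\int_0^1w(b_h).\tag{2.4}$$

Let $(c(s),g(s))$ be a step function with finitely many steps and values in $\Theta$, which vanishes near 0 and near $\infty$. Define

$$(\theta(\tau),f(\tau))=\tau\int_\tau^\infty(c(s),g(s))\,\frac{ds}{s^2}.\tag{2.5}$$

This is a convex combination of points of $\Theta$. It is Lipschitz in $\tau$, linear near 0 and zero for large $\tau$. We have $g=f-\tau f'$, and therefore $\|g\|^2/\tau^2-\|f'\|^2=-(\|f\|^2/\tau)'$. Hence

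$$\int_0^\infty\|f'\|^2\,d\tau=\int_0^\infty\frac{\|g\|^2}{\tau^2}\,d\tau.\tag{2.6}$$

Also

$$\int_0^\infty\alpha\theta'\,d\tau=\int_0^\infty\xi'\,\frac\theta\tau\,d\tau=\int_0^\infty\frac{\xi c}{\tau^2}\,d\tau.\tag{2.7}$$

Extend $(\theta,f)$ to be odd and $\alpha$ to be even. The extension stays in $\Theta$ because $\Theta$ is balanced. For $\mu\ge M_C$ there is a solution $m$ along it, which may be taken constant on each of the two tails. Since $m$ is bounded and $\alpha(\pm\infty)=0$, (1.4) and (1.3) hold on the whole line. By symmetry and the arithmetic-geometric mean inequality,

$$2\int_0^\infty\alpha\theta'\le\int_0^\infty\big(\mu\alpha^2+(\alpha'/\alpha)^2+\|f'\|^2\big).$$

Substitution of (2.3), (2.6) and (2.7) yields

$$\int_0^\infty\frac{2\xi c-\|g\|^2}{\tau^2}\,d\tau\le\mu\int_0^1h+\int_0^11/h.$$

Both $\xi$ and $\Phi$ are continuous. On any compact subinterval of $(0,\infty)$ the step function can therefore be chosen to make $2\xi c-\|g\|^2$ uniformly close to $\Phi(\xi)$. Take it to be zero elsewhere. The left side then approaches (2.4), which proves the theorem. ∎

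One consequence of (2.4) and Fatou's lemma will be used below. For a sequence of problems,

$$\liminf\Phi_n\ge\Phi\ \text{ pointwise}\quad\text{implies}\quad\liminf M_{\omega_n}\ge M_\omega.\tag{2.8}$$

## 3. Envelope classes.

Let $\nu$ be a nonzero measure. Let $a\ge0$ be a finite measurable function with $\nu\{a<c\}<\infty$ for every $c$. The *envelope class* is

$$\Theta_a=\{(\theta,f)\in\mathbb R\times L^2(\nu):|f-\theta|\le a\}.$$

This is the simplest of the approximately linear models of Sacks and Ylvisaker (1978). The strip of Section 1 is the case of counting measure on two points, with $a=(0,1)$.

For $\theta=c\ge0$ the function of least norm is $(c-a)^+$. Hence, for $b>0$, $w(b)$ is the solution $c$ of

$$\int(c-a)^+\,d\nu=b.\tag{3.1}$$

In particular $w$ is concave, and $w'(b)=1/\nu\{a<w(b)\}$ for all but countably many $b$.

**Theorem 3.** *For every envelope class, $M_C=M_\omega$.*

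Thus the curves (2.5), with $g=(c-a)^+$, come arbitrarily close to the supremum over all curves. Together with Theorem 2, this also shows that an envelope class has the smallest $M_C$ among all convex balanced sets with its modulus.

*A criterion for upper bounds.* Let $A_z$, $0<z<1$, be sets of finite positive measure which decrease as $z$ increases. Put

$$\phi(z)=\frac1{\nu(A_z)},\qquad\bar a(z)=\phi(z)\int_{A_z}a\,d\nu,\qquad V(z)=2\int_0^1(1-s)\,\phi(zs)\,ds.$$

The functions $\phi$ and $V$ are nondecreasing. The uniform kernels $K_z=\phi(z)1_{A_z}$ satisfy

$$|\theta-\langle K_z,f\rangle|\le\bar a(z)\ \text{ on }\Theta_a,\qquad\langle K_z,K_{z'}\rangle=\phi(\min(z,z')).\tag{3.2}$$

**Lemma 2.** *Suppose that, for some $z_0\in(0,1]$, $V\le\mu$ on $(0,z_0)$ and*

$$\int_0^{z_0}\bar a\le\int_0^{z_0}(\mu-V)^{1/2}.\tag{3.3}$$

*Then $M_C\le\mu$.*

*Proof.* By monotone convergence $V(z_0)\le\mu$. Write $\beta=(\mu-V)^{1/2}$. By (3.3), the function $\int_0^z(\beta-\bar a)$ attains its maximum over $[0,z_0]$ at some $z^*>0$. Replace $A_z$ by $A_{z^*z}$. This rescales the arguments of $\phi,\bar a,V$ and $\beta$ in the same way. So we may assume that $V\le\mu$ on $(0,1]$ and

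$$\int_s^1(\beta-\bar a)\ge0,\qquad0\le s\le1.\tag{3.4}$$

Take any curve and any $\alpha$ as in Lemma 1. For $z>0$ let $J$ run over the components of $\{\alpha\ge z\}$, and put $H_J=\max_J\alpha$. By (3.2),

$$\int\alpha\theta'=\int_0^\infty\sum_J\int_J\theta'\,dx\,dz\le\int_0^\infty\sum_J\Big[2\bar a(z/H_J)+\int_J\langle K_{z/H_J},|f'(x)|\rangle\,dx\Big]dz.\tag{3.5}$$

For $0<z\le\alpha(x)$ write $H(x,z)=H_J$, where $J$ is the component containing $x$. This is nonincreasing in $z$. Put $s_x=\alpha(x)/H(x,\alpha(x))$. The integrals in $x$ below are over $\{\alpha>0\}$.

By Tonelli's theorem the second term of (3.5) is $\int\langle k_x,|f'(x)|\rangle\,dx$, where

$$k_x=\int_0^{\alpha(x)}K_{z/H(x,z)}\,dz.$$

Since $z/H(x,z)\le s_xz/\alpha(x)$, (3.2) gives

$$\|k_x\|^2\le\alpha^2(x)\int_0^1\!\!\int_0^1\phi\big(s_x\min(u,u')\big)\,du\,du'=\alpha^2(x)V(s_x).$$

The second term is therefore at most $\int\alpha\,(V(s_x)I)^{1/2}\,dx$.

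For the first term, label each $J$ by the leftmost point at which $\alpha$ attains $H_J$ on $J$. [This is the elder rule of persistence theory; see Edelsbrunner and Harer (2010).] There are finitely many labels. If a point of height $H$ is a label at level $z$, it is a label at every level between $z$ and $H$. Its contribution to $\int\sum_J(\beta-\bar a)(z/H_J)\,dz$ thus has the form $H\int_s^1(\beta-\bar a)$, which is nonnegative by (3.4). Hence

$$2\int_0^\infty\sum_J\bar a(z/H_J)\,dz\le2\int_0^\infty\sum_J\beta(z/H_J)\,dz=\int\beta(s_x)\,|\alpha'(x)|\,dx.$$

The equality holds because, for all but finitely many $z$, the set $\{\alpha=z\}$ consists of the two endpoints of each $J$.

Since $\beta^2+V=\mu$, Cauchy–Schwarz now bounds (3.5) by the right side of (1.3). The same argument applies to the curve $-\gamma$. Lemma 1 completes the proof. ∎

*Proof of Theorem 3.* By Theorem 2 it suffices to show that $M_C\le\mu$ whenever $\mu>M_\omega$. Let

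$$D(h)=\int_0^1\big(\mu h+1/h-2w(b_h)\big),\qquad R=\int_0^1h.$$

By (2.2), $D(h)\ge(\mu-M_\omega)R$. By Jensen's inequality, $D(h)\ge1/R-2w(R/2)$, which is large when $R$ is small. Hence $d=\inf_hD(h)>0$.

Fix $N>\max(1,\sqrt\mu,2/d)$. On the set $\{1/N\le h\le N\}\subset L^2(0,1)$ the functional $D$ is convex and continuous, so it has a minimizer $h$. Write $b=b_h$ and take

$$A_z=\{a<w(b(z))\}.$$

Then $w(b)=\bar a+\phi b$ by (3.1). Also $\phi=w'(b)$ a.e., since $b$ is strictly decreasing. For every $\tilde h$ in the set, Tonelli's theorem gives $2\int\phi\,b_{\tilde h}=\int V\tilde h$. Consequently

$$D(h)=\int_0^1\big((\mu-V)h+1/h-2\bar a\big),\tag{3.6}$$

and the derivative of $D$ at $h$ toward $\tilde h$ is

$$\int_0^1(\mu-V-h^{-2})(\tilde h-h)\ge0.$$

[Differentiation under the integral is justified by $b_{\tilde h}\le N^2b$ and $xw'(x)\le w(x)$.] It follows that, for almost every $z$, $h(z)$ minimizes $(\mu-V(z))x+1/x$ over $1/N\le x\le N$.

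Let $z_0$ be the supremum of the $z\in(0,1)$ with $V(z)\le\mu-N^{-2}$, or 0 if there are none. For $z<z_0$ the minimum just described is $2(\mu-V(z))^{1/2}$. For $z>z_0$ it is at most $2/N$, as the choice $x=N$ shows. Since $\bar a\ge0$, (3.6) gives

$$d\le D(h)\le2\int_0^{z_0}\big((\mu-V)^{1/2}-\bar a\big)+2/N.$$

Thus $z_0>0$ and (3.3) holds. Lemma 2 applies. ∎

## 4. Hölderian problems.

Now let the noise level be $\sigma$. The problem is *Hölderian with exponent* $q\in(0,1)$ if $\omega(L)\sim CL^q$ as $L\to0$, for some $C>0$. Put $r=q/(2-q)$ and

$$e(q)=\sup_h\ \frac{\big((1+r)\int_0^1b_h^{\,r}\big)^{2-q}}{\big(\int_0^1h\big)\big(\int_0^11/h\big)^{1-q}}.\tag{4.1}$$

**Theorem 4.** *Let $\Theta$ be convex, balanced and Hölderian with exponent $q\in(0,1)$, and let $\sigma\to0$.*

(a) *$\liminf M_C/M_A\ge e(q)\ge(3/8)^{1-q}$, and $e(4/5)>0.855$. The constant $e(q)$ is best possible for each $q$.*

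(b) *If $q\ge4/5$, then $\liminf M_C/M_S>1$.*

(c) *There is such a problem with $q=2/3$ for which $M_C/M_S<0.99$ at every $\sigma$.*

The proof occupies the rest of this section.

*Reduction to a pure power.* Divide $f$ by $\sigma$ and $\theta$ by $C\sigma^q$. The ratios in the theorem are unchanged, the noise becomes standard, and the new modulus $\omega_\sigma(L)$ tends to $L^q$.

Given $\eta>0$ there is an $L_0>0$ such that $\omega_\sigma(L)\le(1+\eta)L^q$ for $L\le L_0/\sigma$. By concavity, $\omega_\sigma(L)/L\to0$ uniformly for $L\ge L_0/\sigma$. So (1.1) gives

$$M_A\to q^q(1-q)^{1-q},\qquad M_S\to\sup_LL^{-2(1-q)}M(L).\tag{4.2}$$

For $\omega(L)=L^q$ one has $w(b)=(qb)^r$. Replacing $h$ by $\lambda h$ in (2.2) and maximizing over $\lambda>0$ gives

$$M_\omega=q^q(1-q)^{1-q}e(q).$$

Theorem 2 and (2.8) now prove the first inequality in (a).

For sharpness, take Lebesgue measure on $\mathbb R$ and $a(t)=|t|^s$, where $q=2s/(2s+1)$. The modulus of $\Theta_a$ is exactly a multiple of $L^q$, and changing $\sigma$ only rescales $\nu$. By Theorem 3, $M_C/M_A=e(q)$ for every $\sigma$.

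*An explicit choice of $h$.* With $y=z^{1/5}$, take

$$b_h(z)=(1-y)^{3/2},\qquad h(z)=\frac{3y(8-7y)}{100\sqrt{1-y}}.$$

A beta integral gives

$$Q(r):=(1+r)\int_0^1b_h^{\,r}=(1+r)\prod_{j=1}^5\frac{j}{j+3r/2},\qquad R:=\int_0^1h=Q(1)=\frac{512}{3003}.$$

The substitution $y=1-s^2$ gives

$$S:=\int_0^1\frac1h=\frac{1000}3\int_0^1\frac{s^2(1-s^2)^3}{1+7s^2}\,ds=\frac{1000}3\left[\frac{512}{2401}\Big(1-\frac{\arctan\sqrt7}{\sqrt7}\Big)-\frac{488}{5145}\right]<6.9722.$$

By (4.1),

$$e(q)\ge\kappa(q)^{1-q},\qquad\kappa(q)=\frac RS\Big(\frac{Q(r)}{Q(1)}\Big)^{2/(1-r)}.$$

The second derivative of $\log Q$ is $\sum_j(r+2j/3)^{-2}-(1+r)^{-2}>0$. Hence $\kappa$ decreases in $q$, to the limit $(R/S)\exp\big(\sum_j6/(2j+3)-1\big)$. Direct evaluation gives

$$\kappa(4/5)>0.457,\qquad\kappa(7/8)>0.425,\qquad\kappa(1-)>0.375.\tag{4.3}$$

Since $0.457^{1/5}>0.855$, this completes (a).

*The hardest-linear-family method.* For (b) we need an upper bound on $M(L)$ for all $L$. Write $x=L^2$. We claim that

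$$M(L)\le\overline M(x):=\frac{x+2}{x+5},\qquad x\ge1.\tag{4.4}$$

For $X\sim N(\theta,1)$ use the estimator $(1-d)X-c(X^3-3X)$, with $d=6/(4x+15)$ and $c=d/(x+9/2)$. In terms of $v=\theta^2$ its risk is

$$\rho(v)=v(d+cv)^2+(1-d-3cv)^2+18c^2v+6c^2.$$

This is convex for $v\ge0$, and

$$\rho(x)-\rho(0)=xd^2\left(\frac{x^2+9x+18}{(x+9/2)^2}-1\right)<0.$$

So the maximum risk is $\rho(0)$. For $x\ge1$,

$$1-\rho(0)=\frac{48x+144-864/(2x+9)^2}{(4x+15)^2}\ge\frac{48x+136}{(4x+15)^2}\ge\frac3{x+5},$$

which is (4.4).

*Comparison of the two methods.* Put $\varepsilon=1-q\le1/5$. For $x\le1$ use the linear bound $M(L)\le x/(1+x)$. The function $x^{1-\varepsilon}/(1+x)$ increases on $[0,1]$ to $\overline M(1)$. Thus the limit of $M_S$ in (4.2) is at most $\max_{x\ge1}x^{-\varepsilon}\overline M(x)$, and this maximum is attained.

By (4.3) and the monotonicity of $\kappa$, it suffices to show that

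$$\overline M(x)<(1-\varepsilon)^{1-\varepsilon}(\varepsilon kx)^\varepsilon,\qquad x\ge1,\quad0<\varepsilon\le1/N,\tag{4.5}$$

for the two pairs $(N,k)=(8,\,0.375)$ and $(5,\,0.42)$. As a function of $\varepsilon\in(0,1)$, the right side decreases until $\varepsilon=1/(1+kx)$, where it attains its minimum $kx/(1+kx)$.

If $kx\ge N-1$, then $x>2/(3k-1)$ for both pairs. This is equivalent to $\overline M(x)<kx/(1+kx)$, so (4.5) holds.

If $kx<N-1$, it is enough to check $\varepsilon=1/N$. There (4.5) reads

$$N\Big(\frac N{N-1}\Big)^{N-1}\frac{\overline M(x)^N}x<k.$$

The derivative of the left side has the sign of $-x^2+(3N-7)x-10$. Its maximum over $x\ge1$ is therefore at $x=1$ or at the larger root of this quadratic. For $N=8$ these two values are below 0.080 and 0.372. For $N=5$ they are below 0.382 and 0.415. This proves (b).

*The exponent $2/3$.* Take $a(t)=|t|$ and Lebesgue measure. By scaling we may suppose $\sigma=1$. In Lemma 2 take $z_0=1$ and centered intervals $A_z$ with $\phi(z)=\mu(1+9z)/4$. Then

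$$V(z)=\frac{\mu(1+3z)}4,\qquad\bar a=\frac1{4\phi},$$

and (3.3) becomes $(\log10)/(9\mu)\le(\mu/3)^{1/2}$. Hence $M_C\le(\sqrt3\log10/9)^{2/3}<0.582$.

On the other hand, $\omega(1)=(3/2)^{1/3}$, and $M(1)=0.450$ to three places [Casella and Strawderman (1981); Table 1 of Brown and Low (1991)]. So $M_S\ge(3/2)^{2/3}M(1)>0.588$. This proves (c). ∎

## 5. Nonparametric regression.

In the example of Brown and Low the observations are independent $N(f(y_i),1)$ variables, with $y_i=-1/2+i/(n+1)$, $i=1,\dots,n$. The target is $\theta=f(0)$, and the constraint is

$$|f(y)-f(0)-f'(0)y|\le By^2/2.$$

Let $M_{C,n}$ be the supremum of the information-inequality bound over all curves in this problem.

**Corollary.** *As $n\to\infty$ with $B>0$ fixed,*

$$0.373<\liminf\frac{n^{4/5}M_{C,n}}{B^{2/5}}\le\limsup\frac{n^{4/5}M_{C,n}}{B^{2/5}}\le2^{-7/5}<0.379.\tag{5.1}$$

*Proof.* The parameter set contains the envelope class with $a(y_i)=By_i^2/2$ and counting measure. Taking even parts maps any curve into this class. It preserves $\theta$ and does not increase $I$, since the design is symmetric. So the two sets have the same $M_C$, and Theorem 3 gives its value for every $n$.

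Measure $\theta$ and $f$ in units of $B^{1/5}n^{-2/5}$, and put $t=B^{2/5}n^{1/5}y$. The envelope becomes $t^2/2$. The measure $\nu_n$ puts mass $B^{2/5}n^{-4/5}$ at each design point and converges vaguely to Lebesgue measure.

For Lebesgue measure, $\int((c-t^2/2)^+)^2\,dt=(16\sqrt2/15)c^{5/2}$. Hence $q=4/5$ and $M_A=\frac34\,15^{-1/5}>0.4363$. The corresponding integrals under $\nu_n$ converge, so (2.8) applies. The lower limit in (5.1) is thus at least $0.4363\,e(4/5)>0.373$.

For the upper limit let $\mu_0=2^{-7/5}$, and let $A_z$ be the centered interval of length $2/(\mu_0(1+3z))$. Under Lebesgue measure $V(z)=\mu_0(1+z)/2$, and

$$\int_0^1\bar a=\frac1{24\mu_0^2}=\frac{\sqrt{2\mu_0}}3=\int_0^1(\mu_0-V)^{1/2}.$$

The lengths of the $A_z$ are bounded away from 0 and $\infty$. So $\phi$, $\bar a$ and $V$, computed under $\nu_n$, converge uniformly. For any $\mu>\mu_0$, Lemma 2 then applies for all large $n$. ∎

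TABLE 1
*Asymptotic constants in the regression example*

| Method | Constant |
|---|---|
| Hardest linear family, as evaluated by Brown and Low | 0.352 |
| Curved family of Brown and Low | 0.361 |
| Supremum over all curved families | between 0.373 and 0.379 |
| Minimax linear estimator (upper bound on the minimax risk) | 0.436 |

*Summary.* In this example the supremum over curves is approached by the averages (2.5) of truncated parabolas. They more than double the advantage that Brown and Low found over the hardest linear family. By Theorem 1 and (5.1), no family of any dimension can raise the information-inequality bound to 0.379.

*Postscript.* We do not have a closed form for $e(q)$, and we have not compared the two methods for $2/3<q<4/5$. Balancedness is used in Theorem 2 to join the two halves of the curve at the origin. The comparison for convex sets which are not balanced remains open.

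## REFERENCES

BEN-HAIM, Z. and ELDAR, Y. C. (2009). A lower bound on the Bayesian MSE based on the optimal bias function. *IEEE Trans. Inform. Theory* **55** 5179–5196.

BROWN, A., HALMOS, P. R. and SHIELDS, A. L. (1965). Cesàro operators. *Acta Sci. Math. (Szeged)* **26** 125–137.

BROWN, L. D. and LOW, M. G. (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). *Ann. Statist.* **19** 329–337.

CASELLA, G. and STRAWDERMAN, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9** 870–878.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

EDELSBRUNNER, H. and HARER, J. L. (2010). *Computational Topology: An Introduction*. Amer. Math. Soc., Providence, R.I.

FAN, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21** 196–216.

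GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

SACKS, J. and YLVISAKER, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

TSANG, M. (2020). Physics-inspired forms of the Bayesian Cramér–Rao bound. arXiv:2007.04849.

YOUNG, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
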